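# Quadratic Penalties Capture Almost All That Source Environments Can Transfer

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the approximately-shared-features model of Zhong, Pan and Lei, features are ranked by how much their coefficients vary across environments, and the target is fine-tuned with quadratic penalties along the learned features. We ask whether any richer form of transfer could do better. Consider an oracle that knows the source and target meta-distributions and lacks only the linear representation. With $E$ source environments in dimension $d$, we prove that its posterior for the target is within $\tilde O(\sqrt{E+d})$ nats of an explicit mixture of Gaussians, each diagonal in the learned features. The mixture does not depend on either meta-distribution. Fine-tuning from it therefore matches the oracle up to cumulative regret $\tilde O(\sqrt{E+d})$, for every target input distribution, label model and sample size. No eigengap is assumed, and the target may be sparse or unrelated to the sources. For $d\le E\le d^2$, we show that the rate $\sqrt E$ is optimal up to logarithms.

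## 1 Introduction

Multi-source domain adaptation summarizes many source environments and passes the summary to a target that has few labels. Zhong, Pan and Lei (2024) model this by giving each feature a coefficient that varies randomly across environments. Invariant, approximately shared and environmental features differ in the size of this variation. For linear representations, their method diagonalizes the covariance of the fitted source models and cuts the eigenvectors into two groups. It then fine-tunes with one quadratic penalty per group.

A quadratic penalty amounts to a Gaussian prior, which looks like a narrow way to transfer knowledge. The target may use only a few features, or have coefficients of a special shape. An $\ell_1$ penalty or a learned nonlinear rule would then seem preferable. However, such structure is expressed in the true features, and the learner has only estimated ones. This raises a question:

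*How much of what the source environments reveal about a target cannot be expressed by quadratic penalties on the learned features?*

**Our contribution.** In the regime $E\ge d$ studied by Zhong, Pan and Lei, the answer is at most $\tilde O(\sqrt E)$ nats. This is a vanishing amount per feature until $E$ approaches $d^2$.

1. We construct a mixture of Gaussian priors that approximates the oracle's posterior to this accuracy, for every spectrum and every target (Theorem 3.3).
2. We deduce that fine-tuning from it competes with every procedure tailored to the instance (Theorem 3.4). The learner and the oracle see the same data. The result covers few-shot regression, classification and multi-index targets.
3. We prove that no learner improves the resulting regret by more than logarithmic factors when $d\le E\le d^2$ (Theorem 3.5).

### 1.1 Related Works

**Shared representations.** Du et al. (2021) and Tripuraneni et al. (2021) bound the transfer error when tasks share a low-dimensional subspace. Niu et al. (2024) and Cai et al. (2026) obtain sharp rates for estimating that subspace. Njaradi et al. (2026) compute the asymptotic error of PCA pretraining followed by linear probing in a spiked model. These works give rates over a parameter class or analyze a specified algorithm. We compare with all algorithms on each instance.

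**Equivariant oracles.** Rotation equivariance forces a covariance estimator to be diagonal in the sample eigenbasis, and optimal eigenvalue shrinkage builds on this fact (Ledoit and Péché, 2011; Donoho et al., 2018). Equivariance does not force fine-tuning to be linear, since a lasso in the learned basis is also equivariant. Optimality within spectral filters (e.g., Lu et al., 2026) therefore leaves our question open. Competing with an oracle that knows everything up to a symmetry follows Orlitsky and Suresh (2015). Han and Niles-Weed (2024) prove an approximate independence theorem for the permutation group.

**Sample eigenvectors.** Asymptotic normality is known for a bounded number of eigenvector overlaps in several random matrix models (Bloemendal et al., 2016; Bourgade and Yau, 2017; Benigni, 2020). Theorem 3.3 allows a larger error and a mixture. In return it treats all $d$ overlaps jointly, with no regularity assumption on the population spectrum.

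**Proof ideas.** Lemma A.1 adapts the contraction argument for Schwinger–Dyson equations of Collins, Guionnet and Maurel-Segala (2009), applying it to conditional expectations of vectors. We localize it by a Calderón–Zygmund stopping rule. Wahl (2021) uses integration by parts on the orthogonal group for PCA lower bounds. Eldan (2018) approximates Gibbs measures by mixtures of nearly product measures. The passage from relative entropy to prediction regret is classical (Clarke and Barron, 1990).

### 1.2 Notations

Let $[d]=\{1,\dots,d\}$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\|F\|_{L^2}^2=\mathbb E\|F\|_F^2$. For $I\subseteq[d]$, $M_{II}$ is a principal submatrix, $V_I$ is a set of rows, and $\operatorname{osc}_I s=\max_{i\in I}s_i-\min_{i\in I}s_i$. Constants $c,C$, including those in $\lesssim$ and $O(\cdot)$, depend only on the integer $r$ defined below.

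## 2 Methodology

### 2.1 Data Generation Process

Let $d,E\ge2$. We use the linear model of Zhong, Pan and Lei. Source environment $e\in[E]$ supplies $n_1$ samples

$$
y^e=X^eR^*\theta^{*e}+z^e,\qquad \theta^{*e}\sim\mathcal N(\mu,\Lambda),\qquad z^e\sim\mathcal N(0,\sigma^2I),
$$

independently across environments. The representation $R^*$ is an orthogonal $d\times d$ matrix. In their model $\mu$ is supported on the low-variance features. We allow any $\mu$ and $\Lambda$.

The target has independent coefficients $\theta^{*E+1}\in\mathbb R^{d\times(r-1)}$ with their own meta-distribution. Put $\beta=R^*\theta^{*E+1}$. The target inputs $x_1,\dots,x_{n_2}$ are i.i.d. from any distribution and independent of the above. Labels are drawn as

$$
y_i\sim p(\,\cdot\mid\beta^\top x_i)
$$

for an arbitrary known kernel $p$. Linear and logistic regression have $r=2$.

We draw $R^*$ uniformly. The **oracle** knows $\mu$, $\Lambda$, $\sigma$ and the law of $\theta^{*E+1}$. It predicts with the true conditional law $p_i^*$ of $y_i$ given the source data, the earlier target samples and $x_i$. It is thus Bayes optimal for every loss. A learner with predictive laws $\widehat p_i$ has regret

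$$
\mathrm{Reg}=\sum_{i=1}^{n_2}\mathbb E\,\mathrm{KL}(p_i^*\,\|\,\widehat p_i).
$$

**Remark 2.1 (Fixed representations).** If the target inputs are rotation invariant, the risk of the learner below is the same for every $R^*$. The oracle's risk is at most the worst-case risk over $R^*$ of any procedure. Our bounds then also compare the learner with the minimax risk over $R^*$, separately for each pair of meta-distributions.

### 2.2 The Learning Algorithm

**Source Pretraining:** Fit $\widehat\theta^e$ by least squares and form

$$
\bar\theta=\frac1E\sum_e\widehat\theta^e,\qquad W=\sum_e(\widehat\theta^e-\bar\theta)(\widehat\theta^e-\bar\theta)^\top .
$$

Let $s_1\ge\dots\ge s_d$ be the eigenvalues of $W$. The learned features $u_1,\dots,u_d$ are a corresponding orthonormal eigenbasis, chosen uniformly at random. Conditioning on $W$ will always include this choice.

Given a precision $\tau>0$, define a law $\mathsf Q_W$ for a matrix $V\in\mathbb R^{d\times r}$ as follows. Put $q=\lceil\log_2d\rceil$.

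1. Partition $[d]$ into intervals, making each of the $d-1$ cuts independently with probability $1/d$.
2. Independently for each interval $I$, draw $T\in\mathbb R^{r\times r}$. Its entries are i.i.d. and equal $\tau m/d$, $m\in\mathbb Z$, with probability proportional to $(1+|m|)^{-2}$.
3. Also draw $H=(H_0,\dots,H_q)$ for each $I$, uniformly among tuples of symmetric $r\times r$ matrices with entries in $d^{-2}\mathbb Z$ and $\sum_j\|H_j\|\le1/2$.
4. For $i\in I$, set $\delta_i=(s_i-\min_Is)/\operatorname{osc}_Is$, with $0/0=0$. Draw independently

$$
V^\top u_i\sim\mathcal N\Big(0,\ T^\top\Big(I_r+\sum_{j=0}^q\delta_i^jH_j\Big)^{-1}T+\tau^2I_r\Big).
$$

**Target Finetuning:** Treat $\mathsf Q_W$ as a model for $V=(\bar\theta,\beta)$. Condition on the observed $\bar\theta$ to obtain a prior for $\beta$, and predict by Bayes' rule.

For linear regression with Gaussian noise, the posterior mean under each mixture component solves

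$$
\min_\beta\ \frac1{2n_2}\|y-X\beta\|^2+\frac12\sum_{i=1}^d\lambda_i\langle u_i,\beta-\alpha_i\bar\theta\rangle^2 \tag{1}
$$

for some $\alpha_i\in\mathbb R$ and $\lambda_i>0$. The overall posterior mean is a weighted average of these solutions. The rule of Zhong, Pan and Lei is (1) with two penalty levels, with $\alpha_i=1$ on the estimated content features and $\alpha_i=0$ elsewhere.

## 3 Theoretical Analysis

**Assumption 3.1 (Whitened source designs).** The source designs are fixed and satisfy $X^{e\top}X^e=n_1I_d$. The matrix $\Sigma=\Lambda+(\sigma^2/n_1)I_d$ is positive definite.

The $\widehat\theta^e$ are then sufficient and i.i.d. $\mathcal N(R^*\mu,R^*\Sigma R^{*\top})$ given $R^*$. This is the only consequence we use. It also holds for arbitrary designs of rank $d$ when $\sigma=0$.

**Assumption 3.2 (Finite precision).** We have $\theta^{*E+1}=\theta^\circ+\tau\xi$, where $\theta^\circ$ has any integrable law, $\xi$ is independent and standard Gaussian, and $0<\tau^2\le\lambda_{\min}(\Sigma)/E$.

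In particular, $\theta^\circ$ may be any fixed vector. Without the perturbation the oracle could know $\|\beta\|$ exactly, and its posterior would be singular. The precision enters only through a logarithm.

Let $\kappa$ be the condition number of $\Sigma$, let $\rho=\mathbb E\|(\bar\theta,\beta)\|_F$, and define

$$
\mathcal C=\sqrt{E+d}\;\log(2\kappa)\,\log^2(2d)\,\log(2d+\rho/\tau).
$$

**Theorem 3.3 (Source environment guarantee).** Under Assumptions 3.1 and 3.2, the conditional law $\mathsf P_W$ of $(\bar\theta,\beta)$ given $W$ satisfies

$$
\mathbb E\,\mathrm{KL}(\mathsf P_W\,\|\,\mathsf Q_W)\lesssim\mathcal C .
$$

Suppose $\kappa$ and $\rho/\tau$ are polynomial in $d$. Then the right side is $o(d)$ whenever $E=o(d^2/\log^8d)$. Up to this error, any structure of the target survives in the learned basis only as a profile of means and variances.

**Theorem 3.4 (Target environment guarantee).** Under Assumptions 3.1 and 3.2, the following hold for every input distribution, every kernel $p$ and every $n_2$.

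(a) The learner of Section 2.2 has $\mathrm{Reg}\lesssim\mathcal C$.

(b) Fix a loss with values in $[0,1]$, and act optimally for $\widehat p_i$. Averaged over $i\le n_2$, the risk exceeds the oracle's by $O(\sqrt{\mathcal C/n_2})$.

(c) For square-integrable real labels, predict the mean under $\widehat p_i$ of the label clipped to $[-M,M]$. Let $\mathrm{ER}_i$ and $\mathrm{ER}^*_i$ be the expected excess risks of the learner and the oracle under half the squared loss. Then

$$
\frac1{n_2}\sum_{i=1}^{n_2}(\mathrm{ER}_i-\mathrm{ER}_i^*)\lesssim\frac{M^2\mathcal C}{n_2}+\mathbb E(|y_1|-M)_+^2 .
$$

The oracle's risk appears with constant one, and every summand is nonnegative. Suppose that $E\asymp d$ and the labels are subexponential with constant scale. Taking $M\asymp\log n_2$ makes the gap in (c) $\tilde O(\sqrt d/n_2)$, which vanishes long before the target has $d$ samples.

**Theorem 3.5 (Lower bound).** Let $d\le E$, and suppose that $m=\min\{n_2,d,\sqrt{E/\log E}\}$ exceeds an absolute constant. Let the target be linear regression with standard Gaussian inputs and noise. There is a family of instances with common $\mu,\Sigma$, and with $\kappa$ and $\rho/\tau$ polynomial in $E$, on which every learner has worst-case regret at least $cm$.

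For $d\le E\le d^2$ and $n_2\ge\sqrt E$, the optimal regret is therefore $\sqrt E$ up to logarithms. For $E\ge d^2\log E$ and $n_2\ge d$, the oracle's advantage can be proportional to $d$.

## 4 Conclusion

With far fewer than $d^2$ source environments, quadratic penalties on the learned features carry almost all transferable information. Averaging over such penalties matches an oracle that knows the role of every feature, at a total cost of about $\sqrt E$ nats when $E\ge d$.

The result is statistical, and we do not give an efficient algorithm for the mixture. We have not optimized the logarithms or shown that $\sqrt d$ is necessary when $d\gg E$. Our lower bound uses targets whose meta-distribution differs from that of the sources, so the regret may be smaller when the two agree.

## References

- Anderson, Guionnet and Zeitouni (2010). *An Introduction to Random Matrices.*
- Bakry and Émery (1985). Diffusions hypercontractives.
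- Benigni (2020). Eigenvectors distribution and quantum unique ergodicity for deformed Wigner ensemble.
- Bloemendal, Knowles, Yau and Yin (2016). On the principal components of sample covariance matrices.
- Bourgade and Yau (2017). The eigenvector moment flow and local quantum unique ergodicity.
- Cai, Chakraborty and Kpotufe (2026). The geometry of multitask learning. arXiv:2610.40713.
- Clarke and Barron (1990). Information-theoretic asymptotics of Bayes methods.
- Collins, Guionnet and Maurel-Segala (2009). Asymptotics of unitary and orthogonal matrix integrals.
- Donoho, Gavish and Johnstone (2018). Optimal shrinkage of eigenvalues in the spiked covariance model.
- Du, Hu, Kakade, Lee and Lei (2021). Few-shot learning via learning the representation, provably.
- Eldan (2018). Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations.
- Gross (1975). Logarithmic Sobolev inequalities.
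- Han and Niles-Weed (2024). Approximate independence of permutation mixtures.
- Koltchinskii and Lounici (2017). Concentration inequalities and moment bounds for sample covariance operators.
- Ledoit and Péché (2011). Eigenvectors of some large sample covariance matrix ensembles.
- Lu, Goodhill and Hu (2026). Optimal spectral shrinkage via Krylov approximation. arXiv:2611.02122.
- Niu, Su, Xu and Yang (2024). Learning with shared representations. arXiv:2409.04919.
- Njaradi, Dominé, Swanson, Mondelli and Saxe (2026). Optimal representation size. arXiv:2605.20105.
- Orlitsky and Suresh (2015). Competitive distribution estimation: why is Good–Turing good.
- Tripuraneni, Jin and Jordan (2021). Provable meta-learning of linear representations.
- Wahl (2021). Van Trees inequality, group equivariance, and estimation of principal subspaces. arXiv:2107.08723.
- Zhong, Pan and Lei (2024). Bridging domains with approximately shared features. arXiv:2403.06424.

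## A Gaussian approximation of the posterior

### A.1 Proof of Theorem 3.3

Given $R^*$, the sample mean is independent of $W$. Since $\Sigma/E\succeq\tau^2I$, we can write

$$
V=(\bar\theta,\beta)=R^*V_0+\tau\Xi,
$$

where $V_0$, $\Xi$ and $(R^*,W)$ are independent and $\Xi$ is standard Gaussian. Jensen's inequality gives $\mathbb E\|V_0\|_F\le\rho$. By convexity of relative entropy and concavity of the logarithm, it suffices to treat a fixed $V_0$ with $\rho=\|V_0\|_F$.

Condition on $W$ and use the coordinates $u_1,\dots,u_d$. Then $W=\operatorname{diag}(s)$. The matrix $R=(u_1,\dots,u_d)^\top R^*$ has density proportional to

$$
\exp\big(-\tfrac12\operatorname{Tr}(\Omega W)\big),\qquad\Omega=R\Sigma^{-1}R^\top, \tag{2}
$$

with respect to Haar measure.

Let $\mathcal G$ be a product of orthogonal or special orthogonal groups acting on disjoint sets of coordinates. Condition on the orbit $\mathcal GR$, and choose a representative $R_0$ with $\Omega^0=R_0\Sigma^{-1}R_0^\top$. Since $W$ is diagonal, $R=OR_0$, where the blocks $O_I$ of $O$ are independent with Haar densities proportional to

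$$
\exp\big(-\tfrac12\operatorname{Tr}(O_I\Omega^0_{II}O_I^\top W_{II})\big). \tag{3}
$$

The first lemma treats one such block when the coupling is weak.

**Lemma A.1.** There are $t_0>0$ and $p_0>r$, depending only on $r$, with the following property. Let $p\ge p_0$ and $|t|\le t_0$. Let $A_0,\Delta$ be symmetric $p\times p$ matrices of norm at most one, and let $U_0\in\mathbb R^{p\times r}$ have orthonormal columns. Draw $O\in SO(p)$ with density proportional to $\exp(tp\operatorname{Tr}(OA_0O^\top\Delta))$. Let $S$ be an independent standard $r\times r$ Wishart matrix with $p$ degrees of freedom, and put $Y=OU_0S^{1/2}$.

Then there are symmetric $r\times r$ matrices $H_j$ with $\sum_{j\ge0}2^j\|H_j\|\le1/4$ such that $\mathrm{KL}(\mathrm{Law}(Y)\|\gamma_H)\lesssim1$, where

$$
\gamma_H(dY)\propto\exp\Big(-\tfrac12\|Y\|_F^2-\tfrac12\sum_j\operatorname{Tr}(Y^\top\Delta^jYH_j)\Big)\,dY .
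$$

A *dyadic interval* is a nonempty set $\{j2^\ell+1,\dots,(j+1)2^\ell\}\cap[d]$. Call a dyadic interval with $|I|\ge p_0$ *weak* if

$$
\operatorname{osc}_Is\cdot\min_{a\in\mathbb R}\|\Omega_{II}-a\,\mathrm{Id}\|\le2t_0|I|,
$$

and *strong* otherwise. Let $\mathcal P$ be the partition of $[d]$ into the maximal dyadic intervals that are weak or are singletons.

**Lemma A.2.** $\mathbb E|\mathcal P|\lesssim\sqrt{E+d}\,\log(2\kappa)\log(2d)$.

**Reduction to one block.** Fix a possible value of $\mathcal P$. Whether it occurs depends only on the spectra of $\Omega_{II}$ for its members $I$ and their dyadic ancestors. That event is therefore invariant under $\mathcal G=\prod_{I\in\mathcal P}SO(I)$. Hence (3) remains valid after conditioning on both $\mathcal P$ and $\mathcal GR$.

Under this conditioning the blocks $V_I$ are independent. Call their laws $\mathsf P_I$, and let $\mathsf Q_I$ be the law given by steps 2–4 of Section 2.2 on $I$. Step 1 gives $\mathcal P$ probability at least $e^{-1}d^{-|\mathcal P|}$. By convexity,

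$$
\mathbb E\,\mathrm{KL}(\mathsf P_W\|\mathsf Q_W)\le\mathbb E\Big[1+|\mathcal P|\log d+\sum_{I\in\mathcal P}\mathrm{KL}(\mathsf P_I\|\mathsf Q_I)\Big]. \tag{4}
$$

**Estimation for a weak block.** Let $p=|I|$ and $\Delta=\operatorname{diag}(\delta_i)_{i\in I}$. Subtracting scalar matrices from $\Omega^0_{II}$ and $W_{II}$ changes (3) only by a constant factor. So (3) has the form required by Lemma A.1.

Factor $(R_0V_0)_I=U_0L$, where $U_0$ has $r$ orthonormal columns and $\|L\|\le\rho$. With $Y$ as in the lemma,

$$
V_I=YT^\circ+\tau\Xi_I,\qquad T^\circ=S^{-1/2}L,\qquad S=Y^\top Y .
$$

Round $T^\circ$ to a matrix $T$ on the grid of step 2. Truncate the lemma's sequence at $j=q$ and round it to the grid of step 3, still calling it $H$. The rounded tuple is admissible if $p_0$ is large.

Truncation and rounding change the precision matrix of $\gamma_H$ by $O(1/d)$ in spectral norm. Since $\mathbb E\|Y\|_F^2=pr$, they change $\mathrm{KL}(\mathrm{Law}(Y)\|\gamma_H)$ by $O(p/d)=O(1)$.

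Let $\pi$ be the law of $(H,T)$ in steps 2–3. Then $\mathsf Q_I$ is the last marginal of the model

$$
(H,T)\sim\pi,\qquad Y\sim\gamma_H,\qquad V_I=YT+\tau\Xi_I .
$$

Under the true law, $H$ is fixed and $T$ is a function of $Y$. Data processing and the chain rule give

$$
\mathrm{KL}(\mathsf P_I\|\mathsf Q_I)\le\mathbb E\log\frac1{\pi(H,T)}+\mathrm{KL}(\mathrm{Law}(Y)\|\gamma_H)+\frac{\mathbb E\|Y(T-T^\circ)\|_F^2}{2\tau^2}. \tag{5}
$$

The last two terms are $O(1)$. There are $\exp(O(\log^2(2d)))$ choices of $H$, and $\|T^\circ\|\le\rho\|S^{-1/2}\|$. By Fact C.3, the first term is $O(\log^2(2d)+\log(2d+\rho/\tau))$.

**Estimation for a singleton.** Let $v=(R_0V_0)_I$. Draw an independent standard Gaussian row $Y\in\mathbb R^{1\times r}$, and put $H=0$ and $T^\circ=Y^\top v/\|Y\|^2$. Then $YT^\circ=v$, so (5) applies again. It gives the same bound because $\mathbb E\log(1+1/\|Y\|)\lesssim1$.

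Substituting these estimates and Lemma A.2 into (4) proves the theorem. ∎

### A.2 Proof of Lemma A.1

We show that the score of $Y$ is linear up to an $O(1)$ error. Write

$$
A=OA_0O^\top,\quad U=OU_0,\quad P=I_p-UU^\top,\quad N=\Delta A-A\Delta,\quad X=tp\operatorname{Tr}(A\Delta).
$$

For antisymmetric $B$, let $\partial_B$ be the derivative along $O\mapsto e^{\epsilon B}O$. Then $\partial_BA=BA-AB$ and $\partial_BX=tp\langle B,N\rangle$.

A *word* $w$ is a finite product of the letters $A$ and $\Delta$. Its length is $|w|$, and $\|w\|\le1$. Put $\operatorname{tr}=\operatorname{Tr}/p$.

**Step 1: concentration.** We have $|\partial_B^2X|\le4|t|p\|B\|_F^2$. For $t_0\le1/64$ and $p\ge8$, Fact C.1 gives $\operatorname{Var}\phi\le8\operatorname{Lip}(\phi)^2/p$. Both $\operatorname{tr}w$ and the entries of $U^\top wU$ are $(2|w|+2)$-Lipschitz in $O$. Hence

$$
\|\operatorname{tr}w-\mathbb E\operatorname{tr}w\|_{L^2}+\|U^\top wU-\mathbb E\,U^\top wU\|_{L^2}\lesssim\frac{|w|+1}{\sqrt p}. \tag{6}
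$$

**Step 2: integration by parts.** Condition on $U$. Let $B$ run over a Frobenius-orthonormal basis of the antisymmetric matrices with $B=PBP$. These generate the rotations that fix $U$. Invariance of Haar measure gives

$$
\mathbb E[\,B\,\partial_B(wU)+(\partial_BX)\,BwU\mid U\,]=0 .
$$

We sum this over $B$, using

$$
\sum_BBMB=\tfrac12\big(PM^\top P-\operatorname{Tr}(PM)P\big),\qquad\sum_B\langle B,N\rangle B=PNP .
$$

For $\|M\|\le1$, the first sum equals $-\frac p2(\operatorname{tr}M)P+O(1)$ in spectral norm. After multiplying by $2/p$, we obtain

$$
\mathbb E\Big[\sum_{w=w_1Aw_2}\big(\operatorname{tr}(w_1A)\,Pw_2U-\operatorname{tr}(w_1)\,PAw_2U\big)+2t\,PNPwU\ \Big|\ U\Big]=O(|w|/p). \tag{7}
$$

The sum runs over the occurrences of $A$ in $w$.

**Step 3: contraction.** For a $p\times r$ matrix-valued function $F$ of $U$, define

$$
\mathcal E(F)=\inf\Big\{\sum_j2^j\|D_j\|+\sqrt p\,\Big\|F-\sum_j\Delta^jUD_j\Big\|_{L^2}\Big\},
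$$

where the infimum is over finite sequences of deterministic $r\times r$ matrices $D_0,D_1,\dots$. This functional is subadditive. For deterministic $D$,

$$
\mathcal E(FD)\le\|D\|\mathcal E(F),\quad\mathcal E(\Delta F)\le2\mathcal E(F),\quad\mathcal E(U)\le1,\quad\mathcal E(F)\le\sqrt p\|F\|_{L^2}.
$$

Put $F_w=\mathbb E[wU\mid U]$ and $K=\sup_w8^{-|w|}\mathcal E(F_w)$. Then $K\le\sqrt{pr}$ is finite. The empty word contributes at most $1$ to the supremum. A word beginning with $\Delta$ contributes at most $K/4$.

Suppose that $w$ begins with $A$. The second term in the sum (7), with $w_1$ empty, is $-PwU$. All other terms in that sum involve proper suffixes of $w$, and each suffix appears at most twice. Expand

$$
Pw'U=w'U-U(U^\top w'U),
$$

$$
PNPwU=NwU-NU(U^\top wU)-U\big(U^\top NwU-(U^\top NU)(U^\top wU)\big).
$$

Using (6), replace every normalized trace and every $r\times r$ factor by its mean. These means have bounded norm, and those of $\operatorname{tr}w'$ and $U^\top w'U$ have norm at most one. The total $L^2$ error is $O((|w|+1)^2/\sqrt p)$. Therefore

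$$
\begin{aligned}
\mathcal E(F_w)\le{}&C(|w|+1)^2+2\sum_{w'\text{ proper suffix of }w}\mathcal E(F_{w'})\\
&+2|t|\big(\mathcal E(F_{\Delta Aw})+\mathcal E(F_{A\Delta w})+\mathcal E(F_{\Delta A})+\mathcal E(F_{A\Delta})\big).
\end{aligned}
$$

After division by $8^{|w|}$, the right side is at most $C+(\frac27+512|t|)K$. For $t_0\le2^{-11}$, the three cases together give $K\lesssim1$.

Let $\bar N=\mathbb E[N\mid U]$, so that $\bar NU=F_{\Delta A}-F_{A\Delta}$. By the bound on $K$ and (6), there are deterministic $D_j$ with

$$
\Big\|2\bar NU-UU^\top\bar NU-\sum_j\Delta^jUD_j\Big\|_{L^2}\lesssim p^{-1/2},\qquad\sum_j2^j\|D_j\|\lesssim1 . \tag{8}
$$

These constants are uniform in $t$. Decrease $t_0$ so that $t_0\sum_j2^j\|D_j\|\le1/4$.

**Step 4: the score.** Let $e^f$ be the density of $U$ with respect to the uniform law on orthonormal frames. Differentiating the integral over $\{O:OU_0=U\}$ gives $\partial_Bf=tp\langle B,\bar N\rangle$.

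A tangent vector $\dot U$ equals $BU$ for $B=\dot UU^\top-U\dot U^\top-UU^\top\dot UU^\top$. Thus

$$
df(\dot U)=tp\big(2\langle P\dot U,\bar NU\rangle+\langle U^\top\dot U,U^\top\bar NU\rangle\big).
$$

By Fact C.3, the density of $Y$ relative to the standard Gaussian is $e^{f(U)}$, where $U=Y(Y^\top Y)^{-1/2}$. Differentiating $Y=US^{1/2}$ gives

$$
P\dot U=P\dot YS^{-1/2},\qquad U^\top\dot U=\mathcal L^{-1}(U^\top\dot Y-\dot Y^\top U),
$$

where $\mathcal L(M)=MS^{1/2}+S^{1/2}M$. The gradient of the logarithm of the Lebesgue density of $Y$ is therefore

$$
\psi(Y)=-Y+2tp\big(P\bar NUS^{-1/2}+U\mathcal L^{-1}(U^\top\bar NU)\big).
$$

The relative density is bounded above and below, and it is smooth outside a set of codimension $p-r+1\ge2$. Its gradient is square integrable by Fact C.3. It thus lies in the Gaussian Sobolev space, which justifies the integration by parts and the use of Fact C.2 below.

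By Fact C.3, replacing $S$ by $pI_r$ in the second term of $\psi$ costs $O(1)$ in $L^2$. That term then becomes $t\sqrt p\,(2\bar NU-UU^\top\bar NU)$. Also $\|\sqrt pU-Y\|_{L^2}\lesssim1$. So (8) gives

$$
\|\psi(Y)+\mathcal MY\|_{L^2}\lesssim1,\qquad\mathcal MY:=Y-t\sum_j\Delta^jYD_j,\qquad\|\mathcal M-\mathrm{Id}\|\le\tfrac14 . \tag{9}
$$

**Step 5: symmetrization.** View $Y$ as a vector in $\mathbb R^{pr}$, with second moment matrix $\Gamma$. Integration by parts gives $\mathbb E[\psi Y^\top]=-\mathrm{Id}$. Projecting (9) onto linear functions of $Y$ yields

$$
\|(\mathcal M-\Gamma^{-1})\Gamma^{1/2}\|_F\lesssim1 .
$$

If $z$ is a unit eigenvector of $\Gamma$ with eigenvalue $\nu$, then $|\sqrt\nu\,z^\top\mathcal Mz-1/\sqrt\nu|\lesssim1$. Since $z^\top\mathcal Mz\in[3/4,5/4]$, this forces $c\le\nu\le C$.

It follows that $\|\mathcal M-\Gamma^{-1}\|_F\lesssim1$, and hence $\|\mathcal M-\mathcal M^\top\|_F\lesssim1$. So (9) also holds for $(\mathcal M+\mathcal M^\top)/2$. This operator is the precision of $\gamma_H$ for $H_j=-t(D_j+D_j^\top)/2$. Fact C.2 finishes the proof. ∎

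### A.3 Proof of Lemma A.2

Start from $[d]$ and split only strong intervals. Each resulting piece is weak or has fewer than $p_0$ elements. Hence

$$
|\mathcal P|\le p_0\big(1+\#\{\text{strong intervals}\}\big).
$$

**Monotonicity.** Put $\omega_i=\mathbb E[\Omega_{ii}\mid W]$. The integral of (2) is unchanged by a rotation in the $(i,j)$ plane. Differentiating twice gives

$$
(s_i-s_j)^2\,\mathbb E[\Omega_{ij}^2\mid W]=(s_i-s_j)(\omega_j-\omega_i).
$$

If $s_i=s_j$, then $\omega_i=\omega_j$ by symmetry. Thus $\omega_1\le\dots\le\omega_d$.

**Estimation for one interval.** Let $I$ be a dyadic interval of size $p\ge p_0$ with a dyadic neighbor of size $p$ on each side. Let $J$ be the union of the three. We claim that

$$
\mathbb P(I\text{ is strong}\mid W)\lesssim\eta_J:=\operatorname{osc}_Js\cdot\operatorname{osc}_J\omega . \tag{10}
$$

Let $D$ be the traceless part of $\Omega_{JJ}$, and put $X=-\frac12\operatorname{Tr}(DW_{JJ})$. Condition on the orbit of $R$ under the orthogonal group of $J$. Let $\mathbb E_0$ denote the uniform average over that orbit.

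The function $\varphi(t)=\log\mathbb E_0e^{tX}$ is convex, with $\varphi(0)=\varphi'(0)=0$. So $0\le\varphi(1)\le\varphi'(1)$. By (3), $\varphi'(1)$ is the conditional mean of $X$ given the orbit. With bars denoting averages over $J$,

$$
\mathbb E[\varphi(1)\mid W]\le-\tfrac12\sum_{i\in J}(s_i-\bar s)(\omega_i-\bar\omega)\le\tfrac32p\,\eta_J . \tag{11}
$$

For a lower bound, pair each index $i$ of the left neighbor with an index $i'$ of the right neighbor. Then $s_i-s_{i'}\ge\operatorname{osc}_Is$. Averaging $e^X$ over the $2^p$ swaps of these pairs gives

$$
e^{\bar X}\prod_i\cosh\big(\tfrac14(s_i-s_{i'})(D_{ii}-D_{i'i'})\big),
$$

where $\bar X$ is the average of $X$ over the swaps and $\mathbb E_0\bar X=0$. By Jensen's inequality,

$$
\varphi(1)\ge p\,\mathbb E_0\log\cosh\big(\tfrac14\operatorname{osc}_Is\cdot(D_{ii}-D_{i'i'})\big). \tag{12}
$$

Writing a uniform unit vector as a normalized Gaussian vector gives

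$$
\mathbb E_0D_{ii}^2=\frac{2\|D\|_F^2}{3p(3p+2)},\qquad\mathbb E_0D_{ii}^4\lesssim\frac{\|D\|_F^4}{p^4}.
$$

Also $\mathbb E_0D_{ii}D_{i'i'}\le0$, because $\operatorname{Tr}D=0$. By the Paley–Zygmund inequality, $|D_{ii}-D_{i'i'}|\ge c\|D\|_F/p$ with probability at least $c$ under the uniform law.

If $I$ is strong, then $\operatorname{osc}_Is\cdot\|D\|_F>2t_0p$. Since $\|D\|_F$ is constant on the orbit, (12) gives $\varphi(1)\ge cp$. Markov's inequality and (11) now prove (10).

**Summation.** Write $W=R\Sigma^{1/2}G^\top G\Sigma^{1/2}R^\top$, where $G$ is an $(E-1)\times d$ matrix that is unconditionally standard Gaussian. Then $W\preceq\|G\|^2\Omega^{-1}$. With $g=\mathbb E[\|G\|^2\mid W]$ and $a=\lambda_{\min}(\Sigma)$, it follows that

$$
s_i\omega_i\le g,\qquad\omega_i\le1/a,\qquad s_1\le\kappa ag .
$$

Group the indices according to which of the ranges $[0,ag]$ and $(2^{j-1}ag,2^jag]$, $j\ge1$, contains $s_i$. There are $O(\log(2\kappa))$ groups. On each group, $\operatorname{osc}s\cdot\operatorname{osc}\omega\le g$.

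Fix a dyadic level. Both $s$ and $\omega$ are monotone, and each pair of consecutive indices lies in at most three triples $J$. By Cauchy–Schwarz, the triples inside one group satisfy

$$
\sum_J\min(1,\eta_J)\le\sum_J\sqrt{\eta_J}\le3\sqrt g .
$$

At most three triples cross each boundary between groups, and at most three intervals lack a full triple. By (10), the conditional expected number of strong intervals at this level is $O((1+\sqrt g)\log(2\kappa))$. There are $O(\log(2d))$ levels, and $\mathbb E\sqrt g\lesssim\sqrt{E+d}$ by Fact C.3. ∎

## B Guarantees on the target environment

### B.1 Proof of Theorem 3.4

The pair $(\bar\theta,W)$ is sufficient for the source data. By the chain rule, $\mathrm{Reg}$ is the expected relative entropy between the oracle's and the learner's joint laws of the target labels, given the sources and the inputs. The two laws arise by applying the same kernel to two priors on $\beta$. Data processing and a second use of the chain rule give

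$$
\mathrm{Reg}\le\mathbb E\,\mathrm{KL}\big(\mathsf P_W(d\beta\mid\bar\theta)\,\|\,\mathsf Q_W(d\beta\mid\bar\theta)\big)\le\mathbb E\,\mathrm{KL}(\mathsf P_W\|\mathsf Q_W).
$$

Theorem 3.3 now proves (a).

Let $k_i=\mathrm{KL}(p_i^*\|\widehat p_i)$. By Pinsker's inequality, the total variation distance between these laws is at most $\sqrt{k_i/2}$. For a loss in $[0,1]$, acting optimally for $\widehat p_i$ costs at most twice that distance. Averaging and applying Jensen's inequality proves (b).

For (c), $\mathrm{ER}_i-\mathrm{ER}_i^*$ is half the mean squared difference between the two predictions, because the oracle predicts the conditional mean. The means of the clipped label under the two laws differ by at most $M\sqrt{2k_i}$. Hence

$$
\mathrm{ER}_i-\mathrm{ER}_i^*\le2M^2\,\mathbb Ek_i+\mathbb E(|y_1|-M)_+^2 .
$$

Summing over $i$ proves (c). ∎

### B.2 Proof of Theorem 3.5

Put $n=E-1$ and $D=\lfloor\eta m\rfloor\ge2$, where $\eta$ is a small absolute constant. Let $\mu=0$. Let $\Sigma$ be diagonal, with entries $\ell_j=n(2-j/D)$ for $j\le D$ and $\ell_j=1$ otherwise. For $b\in\{0,1\}^D$, define the target meta-distribution by

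$$
\theta^{*E+1}=D^{-1/2}\sum_{j\le D}b_j\epsilon_je_j+\tau\xi,\qquad\tau^2=\frac1{Ed},
$$

where the $\epsilon_j$ are independent uniform signs. Then $\kappa\le2E$, and $\rho/\tau$ is polynomial in $E$.

Draw $b$ uniformly. The laws of the sources and inputs do not depend on $b$. So a learner's regret is the relative entropy between the law of all data under $b$ and a law that does not depend on $b$. Its average over $b$ is at least the mutual information $I(b;\text{data})$.

We bound this information by decoding $b$. The decoder is rotation invariant, so we may take $R^*=I$.

**Estimation of the eigenvectors.** Fix $j\le D$. Put

$$
h=n/D,\qquad T=\operatorname{diag}\big(\max(|\ell_i-\ell_j|,h)^{-1/2}\big)_{i\le d},\qquad\zeta=\|T(W/n-\Sigma)T\| .
$$

We have $\|T\Sigma T\|\le2D$ and $\operatorname{Tr}(T\Sigma T)\lesssim D\log(2D)$. Fact C.4 gives $\mathbb E\zeta\lesssim\eta$.

On the circle $|z-\ell_j|=h/2$, the inverse of $T(z-\Sigma)T$ has norm at most $2$. Suppose that $\zeta\le1/4$. Then no eigenvalue crosses this circle along the segment from $\Sigma$ to $W/n$. By a Neumann series, the resolvents of $\Sigma$ and $W/n$ differ on the circle by at most $8\zeta/h$. Contour integration gives

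$$
\|u_ju_j^\top-e_je_j^\top\|\le4\zeta .
$$

This bound is trivial when $\zeta>1/4$. With a suitable choice of sign, we conclude that $\mathbb E\|u_j-e_j\|^2\lesssim\eta$.

**Decoding.** Let $\widehat\beta=n_2^{-1}\sum_iy_ix_i$. Given $\beta$, its projection on a unit vector is unbiased, with variance at most $(2\|\beta\|^2+1)/n_2$. The signs $\epsilon_l$ are independent of $u_j$, so

$$
\mathbb E\big(\sqrt D\langle u_j,\widehat\beta\rangle-b_j\epsilon_j\big)^2\lesssim\mathbb E\|u_j-e_j\|^2+D\tau^2+D/n_2\lesssim\eta .
$$

Guess $b_j=1$ when $\sqrt D\,|\langle u_j,\widehat\beta\rangle|>1/2$. For small $\eta$, the error probability is at most $1/4$. The bits are independent, so Fano's inequality gives

$$
I(b;\text{data})\ge\sum_jI(b_j;\text{data})\ge D/8 .\qquad∎
$$

## C Technical ingredients

**Fact C.1 (Bakry and Émery, 1985; Anderson et al., 2010, Section 4.4).** With the Frobenius metric, $SO(p)$ has Ricci curvature $(p-2)/4$. If $\operatorname{Hess}X\le h<(p-2)/4$, then the law with Haar density proportional to $e^X$ satisfies

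$$
\operatorname{Var}\phi\le\frac{\mathbb E\|\nabla\phi\|^2}{(p-2)/4-h}.
$$

**Fact C.2 (Gross, 1975).** Let $\gamma$ be a Gaussian law with precision at least $\lambda\,\mathrm{Id}$. If $\sqrt{d\nu/d\gamma}$ lies in the Sobolev space of $\gamma$, then

$$
\mathrm{KL}(\nu\|\gamma)\le\frac1{2\lambda}\,\mathbb E_\nu\Big\|\nabla\log\frac{d\nu}{d\gamma}\Big\|^2 .
$$

**Fact C.3 (Standard Gaussian matrix facts).** An $n\times d$ standard Gaussian matrix $G$ has $\mathbb E\|G\|^2\lesssim n+d$. A $p\times r$ standard Gaussian matrix factors as $US^{1/2}$, with $U$ a uniform frame and $S$ an independent Wishart matrix. For $p\ge p_0(r)$,

$$
\mathbb E\|S^{1/2}-\sqrt p\,I_r\|^4\lesssim1,\qquad\mathbb E\|S^{-1}\|^2\lesssim p^{-2}.
$$

By Cauchy–Schwarz, $\mathbb E\|S^{-1/2}-p^{-1/2}I_r\|^2\lesssim p^{-2}$.

**Fact C.4 (Koltchinskii and Lounici, 2017).** The empirical second moment $\widehat\Gamma$ of $n$ independent $\mathcal N(0,\Gamma)$ vectors satisfies

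$$
\mathbb E\|\widehat\Gamma-\Gamma\|\lesssim\sqrt{\frac{\|\Gamma\|\operatorname{Tr}\Gamma}{n}}+\frac{\operatorname{Tr}\Gamma}{n}.
$$
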